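\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathrm{\bf Prox}}
\newcommand{\dist}{\mathrm{\bf dist}}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\Ext}{\mathcal{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Quadratically Convergent Inertial Proximal DC Algorithm]
{A Quadratically Convergent Inertial Proximal DC Algorithm for Subanalytic Generalized DC Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

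{\footnotesize \noindent {\bf Abstract.}
The known rates of proximal difference-of-convex (DC) algorithms are governed by the Kurdyka--{\L}ojasiewicz exponent, and are arbitrarily slow powers on degenerate problems. We show that multi-step inertia removes this barrier. Our algorithm uses only proximal DC steps and affine combinations of their outputs. On every level-bounded generalized DC program with subanalytic data, and from almost every starting point, it converges R-quadratically to a critical point with a bounded number of steps per iteration. No error bound, isolatedness or strict complementarity is assumed, and the convex components may be nonsmooth. The resulting complexity $O(\log\log(1/\varepsilon))$, whose constant depends on the instance, is optimal even among randomized methods. A multistart version approaches the global minimum at the same rate. For data definable in an arbitrary o-minimal structure, the residual can be made to decay at any prescribed polynomial rate.

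\noindent {\bf Keywords.} Difference-of-convex programming; inertial method; Fenchel--Young inequality; quadratic convergence; subanalytic function.

\noindent {\bf 2020 Mathematics Subject Classification.} 65K10, 90C26, 32B20.}

\section{Introduction}\label{Sec:Intro}

This paper concerns the speed at which one can solve the generalized difference-of-convex (DC) program
\begin{equation}\label{problem}
\min_{x\in\RR^n}\ \Phi(x):=f(x)-g(x)+h(x),
\end{equation}
where $f$ is proper, closed and convex, $g$ is finite and convex, and $h$ has a Lipschitz gradient. The data are accessed through $\nabla h$ and the proximal mappings of $f$ and $g$.

The classical DC algorithm \cite{PDLT97} linearizes $g$ by a subgradient. Banert and Bo\c{t} \cite{BB19} replaced this by a proximal step on the conjugate $g^*$, which gives a descent method for the Fenchel--Young majorant
\begin{equation}\label{Theta}
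\Theta(x,\xi):=f(x)+g^*(\xi)-\langle x,\xi\rangle+h(x)\ \ge\ \Phi(x).
\end{equation}
Pan, Zhou, He and Ling \cite{PZHL24} combined this majorant with a Bregman term and the inertial step $\widehat x^k=x^k+\alpha_k(x^k-x^{k-1})$. They observed considerable gains on data completion, but gave no rate. Their experiments raise the question of how much inertia can accelerate a proximal DC algorithm.

The available rates depend on the Kurdyka--{\L}ojasiewicz (K{\L}) exponent $\vartheta$. For $\vartheta>1/2$ one obtains
\begin{equation}\label{KLrate}
\|x^k-x^\star\|=O\big(k^{-(1-\vartheta)/(2\vartheta-1)}\big),
\end{equation}
both without inertia \cite{AB09,BB19,LHP18} and with it \cite{WCP18}. Gradient descent on $x^{2r}$ attains \eqref{KLrate}, so the power can be arbitrarily small for polynomial data. Faster methods rest on further regularity. Superlinear rates are known under nondegeneracy or sharpness \cite{CD24,TSP18}. Nearly linear rates are known for certain nonsmooth functions with quadratic growth \cite{DJ22} and for smooth functions with quartic growth \cite{DDJ24}. The recent secant acceleration of DC iterations in \cite{An26} treats differentiable components. We know of no method in the literature that uses only the above oracles and converges even linearly on all level-bounded semialgebraic instances of \eqref{problem}.

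We allow inertial steps with several terms. Let $T$ be one proximal DC step, defined in \eqref{Tdef}. We consider methods of the form
\begin{equation}\label{multistep}
u^{m+1}=T\Big(u^m+\sum_{i=1}^{m}\alpha_{m,i}(u^i-u^{i-1})\Big),
\end{equation}
and we specify a rule for the coefficients that needs no information about the instance. Our results are the following.
\begin{itemize}
\item For level-bounded subanalytic problems and almost every starting point, the accepted iterates converge R-quadratically to a critical point, whatever the K{\L} exponent. Accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ steps (Theorem \ref{thm:main}).
\item In any o-minimal structure, where a K{\L} exponent need not exist, a variant has residual $O(k^{-r})$ for any prescribed $r$ (Theorem \ref{thm:omin}).
\item No deterministic or randomized method improves the order $\log\log(1/\varepsilon)$ (Theorem \ref{thm:lower}).
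\item With multistart, the same order holds for the gap to the global minimum (Theorem \ref{thm:global}). Near a local minimizer of a regularized problem, fixed weights and a constant number of stored vectors give $O(\log^2(1/\varepsilon))$ (Theorem \ref{thm:fixed}).
\end{itemize}
Like \eqref{KLrate}, these rates are asymptotic and their constants depend on the instance. Bounds that are uniform over all functions with Lipschitz gradient are polynomial in $1/\varepsilon$ already in the plane \cite{Vav93}.

Several ingredients are classical. We anchor the iteration at its starting point as in Halpern \cite{Hal67}, which gives a probability-one homotopy \cite{CMY78}. Extrapolation along a regularization path goes back to \cite{FM68}. The closest antecedent of our method is the fractional power series endgame of Morgan, Sommese and Wampler \cite{MSW92} for singular solutions of analytic systems; see \cite{BMN24,SWM98} for fractional reparametrizations of central paths. Our corrector is regularized Anderson extrapolation \cite{And65,SAB20}. Generic regularity of semialgebraic problems is studied in \cite{DIL16}.

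The difficulty here is that $T$ is only Lipschitz and its singular set is unknown. The path may end on that set, and the Jacobian may degenerate along the path. Lemma \ref{lem:paths} shows that, for almost every anchor, both effects are controlled by the first power of the anchoring weight. This exponent does not depend on the problem, and so a bounded number of steps suffices to square the weight.

Section \ref{Sec:Pre} collects the tools. Section \ref{Sec:Alg} presents the algorithm and proves the results above. Section \ref{Sec:App} treats data completion and semidefinite programming, and Section \ref{Sec:Con} concludes.

\section{Preliminaries}\label{Sec:Pre}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. For a proper closed convex $F$ and $\gamma>0$, the mapping
$$\prox_{\gamma F}(z)=\arg\min_\omega\Big\{F(\omega)+\frac1{2\gamma}\|\omega-z\|^2\Big\}$$
is nonexpansive, and the minimal value is a $C^1$ function of $z$. If $\nabla H$ is $\gamma^{-1}$-Lipschitz and $\omega^+=\prox_{\gamma F}(\omega-\gamma\nabla H(\omega))$, then
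\begin{equation}\label{descent}
(F+H)(\omega^+)\le (F+H)(\omega)-\frac1{2\gamma}\|\omega^+-\omega\|^2 .
\end{equation}
These facts and the Moreau decomposition can be found in \cite{Beck17}.

\begin{definition}
An \emph{o-minimal structure} is a family of subsets of the spaces $\RR^m$, called \emph{definable}, that contains the semialgebraic sets, is stable under Boolean operations, products and projections, and whose members in $\RR$ are finite unions of points and intervals. A function is definable if its graph is. It is \emph{definable on balls} if its restriction to every ball is definable. We call it \emph{subanalytic} if it is definable on balls in the structure $\RR_{\rm an}$ of globally subanalytic sets.
\end{definition}

All semialgebraic functions, and all real analytic functions on $\RR^n$, are subanalytic in this sense. We use the following standard facts \cite{BM88,vdD98,DM96}.
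\begin{enumerate}
\item[(O1)] Sets described by first-order formulas in definable data are definable. Definable maps do not increase dimension. A definable subset of $\RR^m$ is null if and only if its dimension is less than $m$. For definable $W\neq\emptyset$, we have $\dim(\overline W\setminus W)<\dim W$.
\item[(O2)] For each $j$, a definable function on an open set $U\subseteq\RR^m$ is $C^j$, and has locally constant sign, outside a relatively closed definable set of dimension less than $m$.
\item[(O3)] Discrete definable sets are finite. The finite fibers of a definable map have bounded cardinality.
\item[(O4)] If $\varphi:(0,\mu_0)\to\RR$ is bounded and definable in $\RR_{\rm an}$, there is an integer $q\ge1$ such that $s\mapsto\varphi(s^q)$ extends analytically to a neighborhood of $0$.
\end{enumerate}

The next estimates are also known (see \cite{KP97} for estimates of this type). We include the short proof.

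\begin{lemma}\label{lem:deriv}
\begin{itemize}
\item[\rm (i)] Let $\varphi$ be bounded and definable on an open set $U\subseteq\RR^m$. There is a relatively closed definable $Z\subset U$ with $\dim Z<m$ such that $\varphi$ is $C^2$ on $U\setminus Z$, and $|\partial_j\varphi(y)|\le 2\sup|\varphi|/\delta$ whenever the segment $y+[-\delta,\delta]e_j$ lies in $U\setminus Z$.
\item[\rm (ii)] If $\varphi:(0,\mu_0)\to\RR$ is bounded and definable, then $\varphi^{(j)}(\mu)=O(\mu^{-j})$ as $\mu\downarrow0$, for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $Z$ so that all $\partial_j\varphi$ and $\partial_j^2\varphi$ have locally constant signs off $Z$. On the segment, $\partial_j\varphi$ has constant sign and $|\partial_j\varphi|$ is monotone. Hence $|\partial_j\varphi|\ge|\partial_j\varphi(y)|$ on one half of the segment. Integrate over that half.

(ii) For small $\mu$, the same argument applies to $\varphi^{(j-1)}$ on $[\mu/2,3\mu/2]$. The claim follows by induction on $j$.
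\end{proof}

\section{Algorithm and convergence analysis}\label{Sec:Alg}

\subsection{Algorithm}
Let $d=2n$ and $\omega=(x,\xi)\in\RR^d$. Split $\Theta=F+H$ with
$$F(\omega)=f(x)+g^*(\xi),\qquad H(\omega)=h(x)-\langle x,\xi\rangle .$$
Let $L_h$ be a Lipschitz constant of $\nabla h$, fix $0<\gamma<1/(L_h+1)$, and put
\begin{equation}\label{Tdef}
\Pi=\prox_{\gamma F},\qquad T=(I-\gamma\nabla H)\circ\Pi .
\end{equation}
By the Moreau decomposition, for $z=(z_1,z_2)$ and $(x,\xi)=\Pi z$ this reads
\begin{gather*}
x=\prox_{\gamma f}(z_1),\qquad \xi=z_2-\gamma\,\prox_{g/\gamma}(z_2/\gamma),\\
Tz=\big(x-\gamma(\nabla h(x)-\xi),\ \xi+\gamma x\big).
\end{gather*}
This is the double-proximal step of \cite{BB19,PZHL24}, with the Euclidean kernel and simultaneous updates, written in terms of the arguments of the proximal mappings. One evaluation of $T$ is called a \emph{step}. The map $T$ is $2$-Lipschitz, and
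\begin{equation}\label{residual}
\gamma^{-1}(z-Tz)\in\partial F(\Pi z)+\nabla H(\Pi z).
\end{equation}
If $z=Tz$, then $\xi\in(\partial f(x)+\nabla h(x))\cap\partial g(x)$, so $x$ is a \emph{critical point} of \eqref{problem}.

The algorithm forms three kinds of affine combinations.

\smallskip\noindent\emph{Anchoring.} Let $a\in\RR^d$ be the starting point. For $\mu>0$ put
$$T_\mu z=(1-\mu)Tz+\mu a .$$

\noindent\emph{Correction.} Given an integer $p\ge1$, set
\begin{equation}\label{MK}
M=d+8,\qquad K=(p+2)M+1 .
\end{equation}
For $\nu>0$, the point $\Cor_\nu(y)$ is obtained by performing the following cycle at most $\lceil\log_2K\rceil$ times. If $\|y-T_\nu y\|\le\nu^{K+2}$, stop. Otherwise let $y_0=y$, $y_{i+1}=T_\nu y_i$ and $r_i=y_i-y_{i+1}$ for $0\le i\le d$. Then replace $y$ by $\sum_{i=0}^db_iy_i$, where
\begin{equation}\label{anderson}
b=\arg\min\Big\{\Big\|\sum_{i=0}^db_ir_i\Big\|^2+\|r_0\|^4\|b\|^2\ :\ \sum_{i=0}^db_i=1\Big\}.
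\end{equation}

\noindent\emph{Extrapolation.} Given also an integer $q\ge1$ and $0<\mu^+<\mu<1$, put
$$\nu_j=\mu(1+j\mu^M)^q\quad(0\le j\le p),\qquad \theta=\mu^{-M}\big(1-(\mu^+/\mu)^{1/q}\big),$$
and define
\begin{equation}\label{extrap}
\Ext(z,\mu,\mu^+)=\sum_{j=0}^p\lambda_j\,\Cor_{\nu_j}(z),\qquad
\lambda_j=\prod_{0\le i\le p,\ i\ne j}\frac{\theta+i}{i-j}.
\end{equation}
The $\lambda_j$ are the Lagrange weights that extrapolate from the nodes $\nu_j^{1/q}$ to $(\mu^+)^{1/q}$, and they sum to one. For $p=1$ they are $1+\theta$ and $-\theta$, as in the usual inertial step.

\begin{algorithm}
\caption{Multi-step inertial proximal DC algorithm for \eqref{problem}.}\label{alg}
\begin{algorithmic}
\STATE Choose $a\in\RR^d$.
\FOR{$\ell=1,2,\dots$ and, for each $\ell$, all $j,q\in\{1,\dots,\ell\}$}
\STATE Set $\mu=2^{-j}$ and call {\sc Run}$(T_\mu^{\ell}a,\mu,q)$.
\ENDFOR
\STATE
\STATE {\bf Procedure} {\sc Run}$(z,\mu,q)$, with $p=q(2M+1)$:
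\LOOP
\STATE Set $\mu^+=\mu^2$ and $\widehat z=\Ext(z,\mu,\mu^+)$.
\IF{$\|\widehat z-T\widehat z\|\le\sqrt{\mu^+}$ and $\|\widehat z-z\|\le\mu^{1/(2q)}$}
\STATE Accept $\widehat z$ and replace $(z,\mu)$ by $(\widehat z,\mu^+)$.
\ELSE
\STATE Leave the procedure.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We denote the accepted points of Algorithm \ref{alg} by $z^1,z^2,\dots$, and put $(x^k,\xi^k)=\Pi z^k$.

\begin{remark}
Every point at which $T$ is evaluated is an affine combination of $a$ and earlier values of $T$. Thus Algorithm \ref{alg} has the form \eqref{multistep} with $u^0=a$. It uses no function values and no derivatives of $T$.
\end{remark}

\subsection{Convergence analysis}
We work under two assumptions.

\begin{assumption}\label{ass:1}
The function $f$ is proper, closed and convex, $g:\RR^n\to\RR$ is convex, $\nabla h$ is $L_h$-Lipschitz, and $\Phi$ is level-bounded.
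\end{assumption}

\begin{assumption}\label{ass:2}
The functions $f$, $g$ and $h$ are definable on balls in one o-minimal structure.
\end{assumption}

Proximal mappings send bounded sets to bounded sets. Hence $T$ is definable on balls, by (O1). We first show that the anchored iteration approaches its fixed points. For $0<\mu<1$ put
$$H_\mu=(1-\mu)H+\frac{\mu}{2\gamma}\|\cdot-a\|^2,\qquad V=F+\frac1{2\gamma}\|\cdot-a\|^2 .$$
Then $\nabla H_\mu$ is $\gamma^{-1}$-Lipschitz, and
\begin{equation}\label{Thetamu}
T_\mu=(I-\gamma\nabla H_\mu)\circ\Pi,\qquad \Theta_\mu:=F+H_\mu=(1-\mu)\Theta+\mu V .
\end{equation}

\begin{lemma}\label{lem:warm}
Suppose that Assumption \ref{ass:1} holds, and let $a\in\RR^d$. There is a compact set $\mathcal K$ with the following properties for every $\mu\in(0,1)$.
\begin{itemize}
\item[\rm (i)] If $\Theta_\mu(\omega)\le\Theta_\mu(\Pi a)$, then $\omega$ and $\omega-\gamma\nabla H_\mu(\omega)$ belong to $\mathcal K$.
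\item[\rm (ii)] The distance from $T_\mu^\ell a$ to the set of fixed points of $T_\mu$ in $\mathcal K$ tends to $0$ as $\ell\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On a level set of $\Theta$, the variable $x$ is bounded because $\Theta\ge\Phi$. So $f+h$ is bounded below there. The variable $\xi$ is then bounded too, because
$$g^*(\xi)-\langle x,\xi\rangle\ge\|\xi\|-\max_{\|y-x\|\le1}g(y).$$
Thus the level sets of $\Theta$ are compact. The point $\Pi a$ minimizes $V$, so by \eqref{Thetamu} the hypothesis gives $\Theta(\omega)\le\Theta(\Pi a)$. This bounds $\omega$ and $\nabla H_\mu(\omega)$ independently of $\mu$.

(ii) The points $\omega^\ell=\Pi T_\mu^\ell a$ are the proximal gradient iterates for $\Theta_\mu$ started at $\Pi a$. By \eqref{descent} and (i), they stay in $\mathcal K$, where $\Theta_\mu$ is bounded below. Hence $\omega^{\ell+1}-\omega^\ell\to0$. The points $T_\mu^{\ell+1}a=\omega^\ell-\gamma\nabla H_\mu(\omega^\ell)$ lie in $\mathcal K$ and their successive differences tend to zero. So all their cluster points are fixed by $T_\mu$.
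\end{proof}

The next lemma is the key to the analysis. The powers of $\mu$ in it do not depend on the data.

\begin{lemma}\label{lem:paths}
Let $T:\RR^d\to\RR^d$ be $2$-Lipschitz and definable on balls. For almost every $a\in\RR^d$, the following holds for every open ball $B$ with center $0$ and integer radius. There are $\mu_0,c,C>0$ and finitely many definable $C^1$ curves $\zeta:(0,\mu_0)\to B$ whose values at $\mu$ are exactly the fixed points of $T_\mu$ in $B$. For each of them, $T$ is $C^2$ near $\zeta(\mu)$, and $J=I-DT_\mu(\zeta(\mu))$ satisfies
\begin{gather}
\|J^{-1}\|\le C/\mu,\label{Jinv}\\
\|y-T_\mu y-J(y-\zeta(\mu))\|\le \frac C\mu\|y-\zeta(\mu)\|^2\quad\text{if }\|y-\zeta(\mu)\|\le c\mu .\label{taylor}
\end{gather}
\end{lemma}

\begin{proof}
There are countably many balls, so we may fix $B$. Apply (O2) to $T$, and then Lemma \ref{lem:deriv}(i) to its partial derivatives, which are bounded. We obtain a closed definable set $Z$ with $\partial B\subseteq Z\subset\overline B$ and $\dim Z<d$, such that $T$ is $C^2$ on $B\setminus Z$ and
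\begin{equation}\label{D2}
\|D^2T(y)\|\le C/\dist(y,Z)\qquad(y\in B\setminus Z).
\end{equation}
On $\overline B\times(0,1)$ define
$$\Psi(z,\mu)=\Big(\frac{z-(1-\mu)Tz}{\mu},\ \mu\Big).$$
Then $\Psi(z,\mu)=(a,\mu)$ if and only if $z$ is fixed by $T_\mu$ with anchor $a$.

Let $W_0$ be the union of $\Psi(Z\times(0,1))$ and the set of critical values of $\Psi$ on $(B\setminus Z)\times(0,1)$. By (O1) and Sard's theorem, $\dim W_0\le d$. The fiber over a point $(a,\mu)\notin W_0$ is discrete, by the inverse function theorem. By (O3), its cardinality $N(a,\mu)$ is bounded. List the $z$-components of its points in lexicographic order as $\zeta_i(a,\mu)$, and put $\zeta_i=0$ for $i>N(a,\mu)$. This gives finitely many bounded definable functions.

Apply Lemma \ref{lem:deriv}(i) to $N$ and to the coordinates of the $\zeta_i$, on the complement of $\overline{W_0}$ in $\RR^d\times(0,1)$. We obtain a definable set $W\supseteq W_0$, relatively closed in $\RR^d\times(0,1)$ and of dimension at most $d$, off which the conclusion of that lemma holds.

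The set $\overline W\cap\{\mu=0\}$ lies in $\overline W\setminus W$, so its dimension is less than $d$. Hence $(a,0)\notin\overline W$ for almost every $a$. For such an $a$ there are $\delta,\mu_0>0$ with
\begin{equation}\label{box}
\big(\{a':\|a'-a\|<2\delta\}\times(0,\mu_0)\big)\cap W=\emptyset .
\end{equation}
On this cylinder $N$ is continuous, hence constant. The required curves are $\zeta_i(a,\cdot)$ for $i\le N$.

By Lemma \ref{lem:deriv}(i) and \eqref{box}, the derivative $D_a\zeta_i(a,\mu)$ is bounded uniformly in $\mu$. Differentiating $\zeta_i-(1-\mu)T\zeta_i=\mu a$ with respect to $a$ gives $J\,D_a\zeta_i=\mu I$. This proves \eqref{Jinv}.

If $y\in Z$, then $\Psi(y,\mu)\in W$, and \eqref{box} gives
$$2\delta\le\|\Psi(y,\mu)-\Psi(\zeta_i,\mu)\|\le3\|y-\zeta_i\|/\mu .$$
Thus $\dist(\zeta_i,Z)\ge2c\mu$ with $c=\delta/3$. By \eqref{D2}, we have $\|D^2T\|\le C/(c\mu)$ on the ball of radius $c\mu$ about $\zeta_i$. Taylor's formula now gives \eqref{taylor}.
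\end{proof}

From now on, $a$ is as in Lemma \ref{lem:paths} and $B$ contains $\mathcal K$. We call the curves $\zeta$ the \emph{paths}. Constants, and the meaning of ``small'', may depend on the data, $a$, $p$ and $q$, but not on $\mu$ or $\nu$.

\begin{lemma}\label{lem:corr}
Let $\zeta$ be a path and let $\nu$ be small. If $\|y-\zeta(\nu)\|\le\nu^{M-1}$, then $\|\Cor_\nu(y)-\zeta(\nu)\|\le\nu^K$.
\end{lemma}

\begin{proof}
Consider one cycle. Write $v_i=y_i-\zeta(\nu)$ and suppose that $\rho:=\|v_0\|\le\nu^{M-1}$. Let $J$ be the matrix of Lemma \ref{lem:paths} at level $\nu$, and let $A=I-J$, so that $\|A\|\le2$. Since $\|v_i\|\le2^i\rho\le c\nu$, estimate \eqref{taylor} gives
\begin{equation}\label{ri}
r_i=Jv_i+O(\rho^2/\nu)\qquad(0\le i\le d).
\end{equation}
Together with \eqref{Jinv}, this yields
\begin{equation}\label{r0}
\nu\rho/C\le\|r_0\|\le3\rho .
\end{equation}
If the cycle stops, then $\rho\le C\nu^{K+1}\le\nu^K$, as required.

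Suppose that it does not stop. From $v_{i+1}=v_i-r_i$ and \eqref{ri} we get $r_i=JA^iv_0+O(\rho^2/\nu)$. Define $\bar b$ by
$$\sum_{i=0}^d\bar b_it^i=\frac{\det(tI-A)}{\det J}.$$
Then $\sum\bar b_i=1$, and $\|\bar b\|\le C\nu^{-d}$ by \eqref{Jinv}. The Cayley--Hamilton theorem gives $\sum\bar b_iA^i=0$. So the objective of \eqref{anderson} at $\bar b$ is at most $(C\nu^{-d-1}\rho^2)^2$. By \eqref{r0}, the minimizer $b$ therefore satisfies
$$\Big\|\sum b_ir_i\Big\|\le C\nu^{-d-1}\rho^2,\qquad \|b\|\le C\nu^{-d-3}.$$
The error of the new point is $v^+=\sum b_iv_i$. By \eqref{ri},
$$Jv^+=\sum b_ir_i+O(\|b\|\rho^2/\nu)=O(\nu^{-d-4}\rho^2).$$
Hence $\|v^+\|\le C\nu^{-d-5}\rho^2\le\nu^{-(M-2)}\rho^2$.

By induction, the error after $t$ full cycles is at most $\nu^{M-2+2^t}$. In particular, the hypothesis on $\rho$ persists, and the error is at most $\nu^K$ once $2^t\ge K$.
\end{proof}

We next estimate the extrapolation error.

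\begin{lemma}\label{lem:ext}
Fix $p$, $q$ and a path $\zeta$, and put $Y(s)=\zeta(s^q)$. Let $\mu$ be small, $0<\mu^+<\mu$ and $\|z-\zeta(\mu)\|\le\mu^M$. Let $S$ be the interval $[(\mu^+)^{1/q},\nu_p^{1/q}]$, of length $|S|$. Then
\begin{equation}\label{exterr}
\|\Ext(z,\mu,\mu^+)-\zeta(\mu^+)\|\le C\mu^{2M+1}+C|S|^{p+1}\max_S\|Y^{(p+1)}\| .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le\nu_j-\mu\le C\mu^{M+1}$. By Lemma \ref{lem:deriv}(ii),
$$\|z-\zeta(\nu_j)\|\le C\mu^M\le\nu_j^{M-1}.$$
Lemma \ref{lem:corr} gives $\|\Cor_{\nu_j}(z)-\zeta(\nu_j)\|\le C\mu^K$. Since $0<\theta\le\mu^{-M}$, we have $\sum|\lambda_j|\le C\mu^{-pM}$. By \eqref{MK}, replacing $\Cor_{\nu_j}(z)$ with $\zeta(\nu_j)$ in \eqref{extrap} therefore changes the sum by at most $C\mu^{2M+1}$. The new sum is the value at $(\mu^+)^{1/q}$ of the polynomial of degree at most $p$ that interpolates $Y$ at the nodes $\nu_j^{1/q}$. The Lagrange remainder formula, applied to each coordinate, gives the second term.
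\end{proof}

For subanalytic data, (O4) provides one integer $q_\star$ such that $s\mapsto\zeta(s^{q_\star})$ is analytic at $0$ for all of the finitely many paths. We write $\zeta(0)$ for the endpoint of a path.

\begin{lemma}\label{lem:run}
Let $T$ be subanalytic and let $\mu$ be small. If $\|z-\zeta(\mu)\|\le\mu^M$ for some path $\zeta$, then {\sc Run}$(z,\mu,q_\star)$ never terminates, and its accepted points converge to $\zeta(0)$.
\end{lemma}

\begin{proof}
Here $q=q_\star$, $p=q(2M+1)$ and $\mu^+=\mu^2$. In \eqref{exterr}, the derivative is bounded and $|S|\le2\mu^{1/q}$. Hence
$$\|\widehat z-\zeta(\mu^+)\|\le C\mu^{2M+1}\le(\mu^+)^M ,$$
so $(\widehat z,\mu^+)$ again satisfies the hypothesis. The identity
\begin{equation}\label{pathres}
\zeta(\nu)-T\zeta(\nu)=\nu\big(a-T\zeta(\nu)\big)
\end{equation}
gives $\|\widehat z-T\widehat z\|\le C\mu^+\le\sqrt{\mu^+}$. Since $Y$ is Lipschitz near $0$, we also have $\|\widehat z-z\|\le C\mu^{1/q}\le\mu^{1/(2q)}$. Thus $\widehat z$ is accepted, and the lemma follows by induction.
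\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:1} holds and that $f$, $g$ and $h$ are subanalytic. For almost every $a\in\RR^d$, Algorithm \ref{alg} accepts infinitely many points, and the following statements hold.
\begin{itemize}
\item[\rm (i)] The number of steps between consecutive accepted points is bounded.
\item[\rm (ii)] There are a fixed point $z^\star$ of $T$, a critical point $x^\star$ of \eqref{problem}, and constants $C>0$ and $\varrho\in(0,1)$ such that, for all $k$,
$$\|z^k-z^\star\|+\|x^k-x^\star\|+|\Phi(x^k)-\Phi(x^\star)|\le C\varrho^{2^k}.$$
\end{itemize}
In particular, these errors are below $\varepsilon$ after $O(\log\log(1/\varepsilon))$ steps.
\end{theorem}

\begin{proof}
(i) Fix $\mu=2^{-j}$ small enough for Lemma \ref{lem:run}. By Lemmas \ref{lem:warm}(ii) and \ref{lem:paths}, for all large $\ell$ the point $T_\mu^\ell a$ is within $\mu^M$ of $\zeta(\mu)$ for some path $\zeta$. For such an $\ell\ge\max\{j,q_\star\}$, the call with indices $(\ell,j,q_\star)$ never terminates if it is reached. So after finitely many steps the algorithm enters a call that never terminates, either this one or an earlier one.

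Let $(\bar\mu,q)$ be the parameters of that final call. Each pass through its loop produces an accepted point and uses at most
\begin{equation}\label{cost}
(p+1)(d+1)\lceil\log_2K\rceil+1=O\big(qn^2\log(2qn)\big)
\end{equation}
steps.

(ii) Let $k_0$ be the number of points accepted before the final call. Both tests hold throughout that call. Hence, for $m\ge1$,
$$\|z^{k_0+m+1}-z^{k_0+m}\|\le\bar\mu^{2^m/(2q)},\qquad \|z^{k_0+m}-Tz^{k_0+m}\|\le\bar\mu^{2^{m-1}} .$$
The first inequality shows that $z^k$ converges to some $z^\star$ at the stated rate. The second gives $Tz^\star=z^\star$. By \eqref{residual}, the first component $x^\star$ of $\Pi z^\star$ is critical.

Finally, $\Pi$ is nonexpansive. The function $z_1\mapsto f(\prox_{\gamma f}(z_1))$ is the Moreau envelope of $f$ minus $\frac1{2\gamma}\|z_1-\prox_{\gamma f}(z_1)\|^2$, so it is locally Lipschitz. So are $g$ and $h$. This gives the other two estimates.
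\end{proof}

\begin{remark}
The accelerated phase tolerates inexact steps. Suppose that the values of $T$ used in $\Cor_\nu$ carry errors of size at most $\nu^{2K+4}$. A cycle that does not stop has $\rho\ge\nu^{K+2}/C$, so these errors are absorbed in \eqref{ri}. A cycle that stops still has $\rho\le C\nu^{K+1}$. Thus Lemma \ref{lem:corr} remains valid, and $O(\log(1/\varepsilon))$ correct digits of $T$ suffice in this phase.
\end{remark}

In a general o-minimal structure, (O4) is not available. Shorter moves along the path still give every polynomial rate. Given $r\ge1$, put $\delta=1/(2r)$ and modify {\sc Run} by setting
\begin{equation}\label{variant}
q=1,\qquad p=\lceil(M+1)/\delta\rceil,\qquad \mu^+=\mu-\mu^{1+\delta},
\end{equation}
and keeping only the test $\|\widehat z-T\widehat z\|\le\sqrt{\mu^+}$.

\begin{theorem}\label{thm:omin}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $r\ge1$. For almost every $a$, the variant \eqref{variant} accepts infinitely many points, uses a bounded number of steps between them, and satisfies $\|z^k-Tz^k\|=O(k^{-r})$.
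\end{theorem}

\begin{proof}
Let $\mu$ be small and $\|z-\zeta(\mu)\|\le\mu^M$. In \eqref{exterr} we have $S\subset[\mu/2,2\mu]$ and $|S|\le C\mu^{1+\delta}$. By Lemma \ref{lem:deriv}(ii),
$$\|\widehat z-\zeta(\mu^+)\|\le C\mu^{2M+1}+C\mu^{\delta(p+1)}\le(\mu^+)^M .$$
By \eqref{pathres}, the point $\widehat z$ is accepted. So a call started at $(z,\mu)$ never terminates. As in Theorem \ref{thm:main}, the algorithm enters a final call, whose passes have bounded cost. In each pass,
$$(\mu^+)^{-\delta}=\mu^{-\delta}(1-\mu^\delta)^{-\delta}\ge\mu^{-\delta}+\delta .$$
After $m$ passes the level is at most $(\delta m)^{-1/\delta}$, and the test bounds the residual by $(\delta m)^{-r}$.
\end{proof}

\subsection{Optimality of the rate}
Brent, Winograd and Wolfe \cite{BWW73} bounded the order of deterministic root-finding methods on analytic functions. The following version of their argument also covers randomized methods, and hence random starting points. We take $n=1$ and $f=g=0$. A method chooses $x_1,x_2,\dots$ as measurable functions of a random seed and of the values of $h$ and $h'$ at the earlier points. Its outputs are counted among these points.

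\begin{theorem}\label{thm:lower}
For every such method there is a strongly convex subanalytic $h$ with Lipschitz derivative and minimizer $x^\star$ such that, almost surely, $|x_k-x^\star|\ge\exp(-C3^k)$ for some finite $C$ and all $k$. Hence accuracy $\varepsilon$ requires $\log_3\log(1/\varepsilon)-O(1)$ queries.
\end{theorem}

\begin{proof}
Let $G_0,G_1,\dots$ be standard Gaussian variables, independent of each other and of the seed. Put
$$h(x)=\frac{x^2}2+\sum_{j\ge0}4^{-j}G_jx^j\qquad(|x|\le1),$$
and extend $h$ to a $C^1$ function with $h''=1$ outside $[-1,1]$. Almost surely $h$ is subanalytic. With positive probability, $\sum4^{-j}(1+j^2)|G_j|\le1/4$. On this event, $3/4\le h''\le5/4$ away from $\pm1$, and $|x^\star|\le1/4$. A query outside $[-1,1]$ gives the same information as the nearest endpoint, and on this event it is farther from $x^\star$. So we may assume that all $|x_k|\le1$.

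Condition on the seed and on the first $k-1$ answers. They determine $x_k$. Each answer is a linear measurement of $(G_j)$, so the component of $(G_j)$ orthogonal to these measurements is still standard Gaussian. Consider
$$\pi(x)=(x-x_k)\prod_{i<k}(x-x_i)^2=\sum_j\pi_jx^j .$$
The vector $(4^j\pi_j)$ is orthogonal to the past measurements and has norm at most $64^k$. Its inner product with the measurement vector of $h'(x_k)$ is $\pi'(x_k)$. Hence $h'(x_k)$ is conditionally Gaussian with standard deviation at least $64^{-k}\prod_{i<k}|x_k-x_i|^2$.

It follows that almost surely $h'(x_k)\ne0$ for all $k$. It also follows that $|h'(x_k)|<128^{-k}\prod_{i<k}|x_k-x_i|^2$ has probability at most $2^{-k}$. By the Borel--Cantelli lemma, almost surely there is $c>0$ with
\begin{equation}\label{BC}
|h'(x_k)|\ge c\,128^{-k}\prod_{i<k}|x_k-x_i|^2\qquad\text{for all }k .
\end{equation}
By Fubini's theorem, we can fix an $h$ in the above event for which these two properties hold for almost every seed.

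Let $\rho_k=\min_{i\le k}|x_i-x^\star|>0$ and $\beta_k=\log(2/\rho_k)\ge0$. If $\rho_k\ge\rho_{k-1}/2$, then $\beta_k\le\beta_{k-1}+\log2$. Otherwise $\rho_k=|x_k-x^\star|\ge\frac45|h'(x_k)|$ and $|x_k-x_i|\ge\rho_i/2$ for $i<k$, and we apply \eqref{BC}. In both cases,
$$\beta_k\le Ck+2\sum_{i<k}\beta_i .$$
The sums $\sigma_k=\sum_{i\le k}\beta_i$ thus satisfy $\sigma_k\le3\sigma_{k-1}+Ck$. Hence $\beta_k\le\sigma_k=O(3^k)$.
\end{proof}

\subsection{Global minimizers and fixed weights}
A critical point need not be a minimizer. Asymptotically, however, the global minimum can be approached at the same rate. Enumerate the triples $(z,\mu,q)$ with $z\in\mathbb Q^d$, $\mu\in\{2^{-j}:j\ge1\}$ and $q\ge1$. Execute all the calls {\sc Run}$(z,\mu,q)$ in parallel, giving the $i$th call the steps whose number is congruent to $2^{i-1}$ modulo $2^i$. Record the least value of $\Phi$ at the points $x$ obtained from accepted points.

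\begin{theorem}\label{thm:global}
Under the hypotheses of Theorem \ref{thm:main} and for almost every $a$, the recorded value is at most $\min\Phi+\varepsilon$ after $O(\log\log(1/\varepsilon))$ steps.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:warm}(i), $\Theta_\mu$ has a minimizer $\omega_\mu$, and $z_\mu=\omega_\mu-\gamma\nabla H_\mu(\omega_\mu)$ lies in $\mathcal K$. The optimality condition gives $\Pi z_\mu=\omega_\mu$, so $T_\mu z_\mu=z_\mu$. Let $\bar\omega$ minimize $\Theta$. Since $g=g^{**}$, we have $\Theta(\bar\omega)=\min\Phi$. By \eqref{Thetamu},
$$\Theta(\omega_\mu)\le\min\Phi+\frac{\mu}{1-\mu}\big(V(\bar\omega)-\min V\big).$$
There are finitely many paths, so one of them satisfies $\zeta(\mu)=z_\mu$ for infinitely many $\mu=2^{-j}$. By lower semicontinuity, $\Pi\zeta(0)$ minimizes $\Theta$, and its first component minimizes $\Phi$.

By Lemma \ref{lem:run}, one of the enumerated calls never terminates and converges to $\zeta(0)$. It receives a fixed positive fraction of the steps, and the estimates in the proof of Theorem \ref{thm:main} apply to it.
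\end{proof}

The constant in Theorem \ref{thm:global} includes the cost of a global search, and the method gives no certificate of optimality.

The correction \eqref{anderson} stores $d+1$ iterates. It can be omitted when the anchored problem is solved to a local minimizer. This is automatic when $\Theta$ is convex, and it also covers the points $z_\mu$ in the last proof.

\begin{theorem}\label{thm:fixed}
Under the hypotheses of Theorem \ref{thm:main}, let $\zeta$ be a path and let $\mu$ be small. Suppose that $\Pi\zeta(\mu)$ is a local minimizer of $\Theta_\mu$. Then there are $\eta,C>0$, an integer $\kappa$ and a neighborhood $U$ of $\zeta(\mu)$ such that
$$\Big\|\sum_{j=0}^p\lambda_j\,T_{\nu_j}^{\kappa p}y-\zeta(0)\Big\|\le C2^{-p}\qquad\text{for all }y\in U,\ p\ge1 .$$
Here $\nu_j=\mu(1+j\eta/p)^{q_\star}$, and the $\lambda_j$ are given by \eqref{extrap} with $\theta=p/\eta$. Neither the constants nor the required smallness of $\mu$ depends on $p$. Thus accuracy $\varepsilon$ takes $O(\log^2(1/\varepsilon))$ steps and a constant number of stored vectors.
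\end{theorem}

\begin{proof}
Write $z=\zeta(\mu)$, $A=DT_\mu(z)$ and $J=I-A$. We first show that $A$ has spectral radius less than one. As in \eqref{residual}, the vector $(y-T_\mu y)/\gamma$ lies in $\partial F(\Pi y)+\nabla H_\mu(\Pi y)$, and its norm is $O(\|y-z\|)$. Since $F$ is convex and $\nabla H_\mu$ is Lipschitz, this gives
$$\Theta_\mu(\Pi y)-\Theta_\mu(\Pi z)\le C\|y-z\|^2 .$$
Fix $N$. For $y$ close to $z$, local minimality gives $\Theta_\mu(\Pi T_\mu^Ny)\ge\Theta_\mu(\Pi z)$. We sum \eqref{descent} and use that $I-\gamma\nabla H_\mu$ is $2$-Lipschitz. This yields
$$\sum_{k=1}^N\|T_\mu^{k}y-T_\mu^{k+1}y\|^2\le C\|y-z\|^2,$$
with $C$ independent of $N$. Taking $y=z+tv$ and $t\to0$ gives $\sum_{k=1}^N\|A^kJv\|^2\le C\|v\|^2$ for all $v$ and $N$. Since $J$ is invertible, $A^k\to0$.

Choose a norm in which $A$ is a contraction. The map $T$ is $C^2$ near $z$, and $\zeta$ is continuous. So for small $\eta$ and $U$ there is $\varrho<1$ such that
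$$\|T_\nu^ky-\zeta(\nu)\|\le C\varrho^k\qquad\big(y\in U,\ k\ge0,\ \mu\le\nu\le\mu(1+\eta)^{q_\star}\big).$$
Moreover,
$$\sum_j|\lambda_j|\le\frac{2^p(\theta+p)^p}{p!}\le\big(2e(1+1/\eta)\big)^p .$$
For large $\kappa$, replacing $T_{\nu_j}^{\kappa p}y$ with $\zeta(\nu_j)$ therefore changes the sum by at most $C2^{-p}$.

Finally, $Y(s)=\zeta(s^{q_\star})$ extends to a bounded holomorphic map on a disc of some radius $R$ about $0$. We may assume that $\eta\le1$ and $\mu^{1/q_\star}\le R/6$, so that all nodes lie in $[0,R/3]$. By Cauchy's estimates, $\|Y^{(p+1)}\|/(p+1)!\le C(2R/3)^{-p-1}$ on this interval. The interpolation error at $0$ is thus at most $C2^{-p}$.
\end{proof}

\section{Applications}\label{Sec:App}

\subsection{Matrix and tensor completion}
The models of \cite{PZHL24} minimize
\begin{equation}\label{completion}
\lambda\big(\|X\|_\diamond-\|X\|_F\big)+\frac12\|\mathscr P_\Omega(X-X_{\rm obs})\|_F^2 ,
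\end{equation}
where $\mathscr P_\Omega$ keeps the observed entries. For matrices, $\|\cdot\|_\diamond$ is the nuclear norm. For third-order tensors, it is the mean of the nuclear norms of the frontal slices after a discrete Fourier transform along the tubes.

If some entry is unobserved, \eqref{completion} is constant on the line spanned by that entry, so it is not level-bounded. We therefore impose $\|X\|_F\le R$ for an arbitrary $R>0$. Let $f$ be the sum of $\lambda\|\cdot\|_\diamond$ and the indicator function of this ball, let $g=\lambda\|\cdot\|_F$, and let $h$ be the quadratic term. Then $\prox_{\gamma f}$ is singular value shrinkage followed by projection onto the ball, and $\prox_{\gamma g^*}$ is projection onto the Frobenius ball of radius $\lambda$. All the data are semialgebraic, so we obtain the following.

\begin{corollary}
Theorems \ref{thm:main} and \ref{thm:global} apply to \eqref{completion} on the ball $\|X\|_F\le R$, for all $\lambda,R>0$, all sampling patterns and all observations.
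\end{corollary}

\subsection{Nonexpansive maps and semidefinite programming}
The convergence of $z^k$ used the DC structure only through Lemma \ref{lem:warm}(ii).

\begin{corollary}
Let $T:\RR^d\to\RR^d$ be nonexpansive and subanalytic, and suppose that it has a fixed point. For almost every $a$, the points accepted by Algorithm \ref{alg} converge R-quadratically to a fixed point of $T$, with a bounded number of evaluations of $T$ between them.
\end{corollary}

\begin{proof}
Let $T\bar z=\bar z$. For $0<\mu<1$, the map $T_\mu$ is a contraction that sends the closed ball of radius $\|a-\bar z\|$ about $\bar z$ into itself. So Lemma \ref{lem:warm}(ii) holds with this ball as $\mathcal K$. The rest of the proof of Theorem \ref{thm:main} is unchanged.
\end{proof}

For example, the Douglas--Rachford operator \cite{LM79} of a semidefinite program is nonexpansive and semialgebraic. It has a fixed point whenever a primal--dual optimal pair with zero gap exists. Inertia alone therefore makes this splitting R-quadratically convergent, without Slater's condition, uniqueness or strict complementarity.

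\section{Conclusion}\label{Sec:Con}

The K{\L} exponent determines the rates of the usual proximal DC algorithms, but it does not limit what their steps can achieve. With multi-step inertia, every level-bounded subanalytic DC program can be solved to accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps, and this order is optimal.

These are results on asymptotic complexity. We have not bounded the initial phase in terms of the input size, the cost \eqref{cost} is large in high dimension, and we report no numerical experiments. We do not know whether a linear rate on the same class is possible with a fixed number of inertial terms.

\end{document}
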